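# Path Splitting for Survivable Network Design: Worst-Case Ratios Below 2 for Two Node Types with Edge Duplication

Claude

*Autonomous unpublished manuscript*

## Abstract

The survivable network design (SND) problem asks for a cheapest network that contains prescribed numbers of edge-disjoint paths. We study the version in which edges may be duplicated, every node has a type, and two nodes need as many paths as the smaller of their types. Suppose the nonzero types take two values, both at least 2. We give a randomized polynomial-time heuristic whose expected cost is at most 1.991 times the linear programming value of the cutset formulation. The best previous guarantee for this class was 2. The heuristic splits the linear programming solution into a remainder and a set of paths joining nodes of the higher type. Sampled paths then serve both types at once.

We also treat networks with regular (type 1) nodes, measuring cost against the integer optimum. The ratio is 1.985 with one further type, and 1.9991 with two further types that are at least 4 and have a common factor. We do not improve the factor 2 for arbitrary requirements.

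## 1. Introduction

Network planners rarely give every site the same protection. A few hubs may have to stay connected through many link failures, while local offices need only survive one or two. Routes between hubs usually pass through the offices, so a good design lets the same edges serve both groups. A heuristic that treats one level at a time can pay for these edges twice.

In the **survivable network design (SND) problem**, we are given an undirected graph on a set $N$ of $n$ nodes, edge costs $c_e\ge0$, and integer requirements $r_{ij}$. We seek a cheapest design with $r_{ij}$ edge-disjoint paths between each pair $i,j$. We make two assumptions throughout.

- *Edge duplication* is permitted: a design may buy any number of copies of an edge.
- The requirements come from *node types* $\rho_i$, with $r_{ij}=\min\{\rho_i,\rho_j\}$. Without loss of generality, the largest type occurs at least twice.

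Nodes of type 0, type 1 and higher types are called *Steiner*, *regular* and *critical* nodes. Regular and critical nodes are *terminals*. The set of types is $Q$, and Steiner nodes are always allowed. A problem with regular nodes is a *multi-connected network with branches* (MNB) problem.

Goemans and Bertsimas [1993] analyzed overlay heuristics, which satisfy the levels one after another. For $Q=\{0,a,b\}$ with $a<b$, their ratio is $\lceil 3a/2\rceil/a+\lceil 3(b-a)/2\rceil/b$. This equals $13/6$ for types 2 and 3, and it can exceed 3. Balakrishnan, Magnanti and Mirchandani [2000] introduced connectivity-splitting formulations for MNB problems and bounded overlay heuristics against them (their Theorem 6). Their ratios lie between 2 and $5/2$ for $Q=\{0,1,b\}$, and their Forest Overlay ratio for $Q=\{0,1,a,b\}$ is $1+2(a-1)/a+2(b-a)/b$. Jain [2001] obtained the ratio 2 for arbitrary requirements.

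Later improvements on the factor 2 concern a single connectivity level. They include Steiner trees (Robins and Zelikovsky [2005], Byrka et al. [2013]), Steiner forests (Ahmadi et al. [2025], Gupta and Traub [2026]), and uniform connectivity with edge duplication (Karlin et al. [2022], Hershkowitz, Klein and Zenklusen [2024], Kumar and Swamy [2025]). We know of no published ratio below 2 for two critical types in general, or even for types 2 and 3.

This paper establishes the following ratios in expectation, with polynomial running time.

| Types $Q$ | Condition | Benchmark | Previous ratio | New ratio |
|---|---|---|---|---|
| $\{0,a,b\}$ | $2\le a<b$ | cutset LP | 2 | **1.991** |
| $\{0,1,b\}$ | $b\ge2$ | integer optimum | 2 | **1.985** (1.95 if $b\ne3$) |
| $\{0,1,a,b\}$ | $4\le a<b$, $\gcd(a,b)>1$ | integer optimum | 2 | **1.9991** |

The first row is the main result, and the third follows from it. The second row mostly combines known methods. We include it so that every problem with two nonzero types is covered. The earlier theorems allow any number of levels and arbitrary pairwise requirements, and we do not improve the factor 2 in that generality.

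Several ingredients are borrowed. The closest work is that of Karlin et al. [2022], who sample random spanning trees and repair deficient cutsets by duplicating tree edges. We apply their method to paths instead of edges. Building a decomposition by undoing splitting-off operations is a known technique (Bang-Jensen, Frank and Jackson [1995], Chekuri and Shepherd [2008], Blauth and Nägele [2023]). Sampling pieces of a fractional solution to shorten a spanning tree follows Byrka et al. [2013], and Blauth and Nägele also prune sampled trees. Our contribution is a decomposition that accounts for the service the higher level gives the lower one, together with the analysis built on it.

Section 2 develops this decomposition. Section 3 describes the heuristics and bounds their worst-case performance. Appendix A contains the numerical estimates.

## 2. Modeling two-level problems

Because edges may be duplicated, we can assume that the graph is complete and that its costs are shortest path distances. We write $\delta(S)$ for the cutset of edges with one end in $S$, and $x(\delta(S))$ for the sum of a vector $x$ over this cutset. We write $c(x)$ for the cost of $x$, and $t^+$ for $\max\{t,0\}$.

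### 2.1 Cutset and connectivity-halving formulations

Let $q(S)=\max\{r_{ij}:i\in S,\ j\notin S\}$.

**Problem [CUT]:**

$$Z=\min\ c(x)\quad\text{subject to}\quad x(\delta(S))\ge q(S)\ \text{ for all } \emptyset\ne S\subsetneq N,\qquad x\ge0\text{ and integer}.$$

Let $L$ be the value of its linear programming relaxation.

The connectivity-halving relaxation of Balakrishnan et al. has value $L_{DIV}=L_1+L_2$. Here $L_1$ is the cutset LP value after halving every critical type. The value $L_2$ is defined in the same way, except that regular nodes become Steiner nodes.

**Example 1.** Join two nodes of type $b$ by $b$ disjoint paths of length 1, each finely subdivided by nodes of type 2. These paths form a feasible design of cost $b$. An overlay heuristic pays almost $b$ or more to connect all the nodes, and then $b-2$ for the higher level. So no overlay heuristic has a ratio bounded below 2, even if it solves each level optimally. ♦

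### 2.2 Path splitting

Until Section 3.3, let $Q=\{0,a,b\}$ with $2\le a<b$. Let $A$ be the set of *low* nodes (type $a$), and $H$ the set of *high* nodes (type $b$). We use two known results.

- *Parsimonious property* (Goemans and Bertsimas [1993]). The relaxation has an optimal solution $x$ in which every node $i$ has degree $\rho_i$. We fix such an $x$ and delete the Steiner nodes.
- *Splitting off* (Mader [1978], Frank [1992]). Given rational edge values and a node $v$, we can find in polynomial time amounts $\sigma_{ij}\ge0$, with $i=j$ allowed, that have the following property. Moving $\sigma_{ij}$ units from each route $i$–$v$–$j$ to the edge $(i,j)$, and discarding loops, empties all edges at $v$ and preserves the minimum cut value between any two other nodes. If we first scale the values to even integers, all amounts stay integral under repeated use.

A *trunk* is a simple path between two different high nodes whose interior nodes are all low. Let $\chi_P$ be the incidence vector of trunk $P$. Given weights $w_P$, let $w(S)$ be the total weight of the trunks that contain a node of $S$.

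**Theorem 1.**

In polynomial time we can find a family $\mathcal P$ of $O(n^3)$ trunks, weights $w_P>0$, and a vector $y\ge0$ such that:

(a) $x=y+\sum_{P}w_P\chi_P$;

(b) the multigraph $G_H$ on $H$, which has an edge of value $w_P$ between the ends of each trunk $P$, has all degrees equal to $b$ and all cut values at least $b$; and

(c) $y(\delta(S))+2w(S)\ge a$ for every nonempty $S\subseteq A$.

**Proof:**

Split off the low nodes one at a time. The remaining vector on $H$ has cut values at least $b$. Splitting never increases a degree, so all its degrees equal $b$. Take its edges as the trunks, and set $y=0$.

Now restore the low nodes in reverse order. We maintain (a) for the current vector and (c) for all subsets of the restored nodes. The ends of a trunk never change, so (b) persists.

To restore $v$, consider each pair $i\ne j$. Take $\sigma_{ij}$ units of the load on $(i,j)$, from $y$ or from the trunks, and route them through $v$. This requires dividing at most one trunk into two lighter copies, which gives the bound on $|\mathcal P|$. Add the routes $i$–$v$–$i$ to $y$. Each trunk $P$ is now a walk that visits $v$ some number $k_P$ of times and repeats no other node.

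Inequality (c) now holds for every set $S\neq\{v\}$ of restored nodes, because it held for $S\setminus\{v\}$. Indeed, a walk that met $S\setminus\{v\}$ still does so. Also, an edge with exactly one end in $S\setminus\{v\}$, if rerouted, still crosses $\delta(S)$. For $v$ itself, the restored vector has connectivity at least $a$ between $v$ and $H$, so

$$y(\delta(v))+2\sum_P k_Pw_P\ge a. \tag{2.1}$$

Finally, if $k_P\ge2$, remove from $P$ the closed walk between its first and last visits to $v$. Add this closed walk to $y$ with weight $w_P$. This makes $P$ simple and increases $y(\delta(v))$ by $2(k_P-1)w_P$. Thus (2.1) becomes (c) for $\{v\}$.

Suppose that $P$ stops meeting some other set $S$. Then the removed closed walk meets $S$ and contains the node $v\notin S$, so it crosses $\delta(S)$ at least twice. The increase in $y(\delta(S))$ offsets the decrease in $2w(S)$. ♦

### 2.3 Clusters

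If $L=0$, zero-cost edges solve the problem. Otherwise, scale the costs so that $L=1$. Let

$$s=\sum_P w_P\,c(P)$$

be the *trunk share* of the cost. Then $c(y)=1-s$.

For $t\ge0$, shrink $H$ to a single node and keep only the edges of cost at most $t$. The components that do not contain $H$ are the *clusters* at time $t$, and $\mathcal K_t$ denotes their collection. For a function $f$ on clusters, define

$$\langle f\rangle=\frac a2\int_0^\infty\sum_{K\in\mathcal K_t}f(K)\,dt .$$

Let $\xi(K)=(1-2w(K)/a)^+$ be the fraction of the requirement of $K$ that the trunks leave unmet.

An edge $e$ leaves at most two clusters when $t<c_e$, and none afterwards. Hence $\int\sum_K z(\delta(K))\,dt\le2c(z)$ for every $z\ge0$. We have $x(\delta(K))\ge a$, and Theorem 1(c) gives $y(\delta(K))\ge a\,\xi(K)$. Therefore

$$\langle1\rangle\le1\qquad\text{and}\qquad\langle\xi\rangle\le1-s. \tag{2.2}$$

So when the trunks are expensive, they meet most of the low-level requirement. When they are cheap, an overlay heuristic does well. The next section uses both observations.

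## 3. Worst-case Analysis of Heuristics

### 3.1 Preliminaries

We use the following published results. All the algorithms in them run in polynomial time.

**Fact 1** (Jain [2001]). For any SND problem, we can find a design costing at most twice the cutset LP value.

**Fact 2** (Goemans and Bertsimas [1993]). For $Q=\{0,q\}$, the tree + matching heuristic costs at most $\lceil 3q/2\rceil/q$ times the cutset LP value. For $q=1$ it returns a minimum spanning tree on the terminals.

**Fact 3** (Asadpour et al. [2017], Borcea, Brändén and Liggett [2009]; see Karlin et al. [2022], Section 2). Given a point $z$ in the spanning tree polytope and an accuracy $\varepsilon>0$, we can sample, in time polynomial also in $1/\varepsilon$, a spanning tree that contains each edge $e$ with probability at most $(1+\varepsilon)z_e$. The number of tree edges in any fixed set is distributed as a *Bernoulli sum*, that is, a sum of independent 0–1 variables.

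**Fact 4** (Hoeffding [1956]). Let $\Pi_\lambda$ be a Poisson variable with mean $\lambda$. If $Y$ is a Bernoulli sum with mean at least $\lambda$, and $f$ is convex and nonincreasing, then $\mathbb E f(Y)\le\mathbb E f(\Pi_\lambda)$.

**Fact 5** (Bang-Jensen et al. [1995], Post and Swamy [2015]). Consider a digraph with rational capacities and a root $r$, in which the entering and leaving capacities are equal at every node. We can construct a random arborescence rooted at $r$, not necessarily spanning, that contains each arc with probability at most its capacity. It contains each node $v$ with probability at least the smaller of 1 and the maximum flow from $r$ to $v$.

Our heuristics end with the following completion step.

**Proposition 2.**

Let $g$ be a nonnegative integer function on the nonempty subsets of $A$, with $g(S)\le g(S')$ whenever $S'\subseteq S$. With $O(n)$ evaluations of $g$, we can find edges of total cost at most $(2/a)\langle g\rangle$ that cross $\delta(S)$ at least $g(S)$ times for every such $S$.

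**Proof:**

Run Kruskal's algorithm with $H$ shrunk to one node, and set $g=0$ on the component containing $H$. When an edge $e$ merges components $K_1$ and $K_2$, buy $\max\{g(K_1),g(K_2)\}$ copies of $e$.

Given $S$, consider the first merge that produces a component with nodes both inside and outside $S$. One of the merged components, say $K_1$, lies inside $S$, and the other is disjoint from $S$. The merging edge therefore crosses $\delta(S)$, and we bought at least $g(K_1)\ge g(S)$ copies of it.

By monotonicity, the number of copies of $e$ is at most $g(K_1)+g(K_2)-g(K_1\cup K_2)$. This is the amount by which the merge reduces $\sum_{K\in\mathcal K_t}g(K)$ at time $t=c_e$. The total cost is therefore at most $\int\sum_K g(K)\,dt=(2/a)\langle g\rangle$. ♦

### 3.2 Two critical types: Trunk Sampling heuristic

Choose a root $r\in H$. In $G_H$, replace $r$ by two copies, and divide the value of each edge at $r$ equally between them. By Theorem 1(b), the edge values multiplied by $2/b$ lie in the spanning tree polytope of the resulting graph (Karlin et al. [2022], Fact 2.3). A *trunk tree* is a tree sampled from this point by Fact 3. Buying a trunk tree means buying a separate copy of the trunk corresponding to each of its edges.

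We calculate as if the edge probabilities were exact, and account for the error here. When sampling $m$ trees, use accuracy $\varepsilon/(mn)$. All spanning trees have $|H|$ edges, so the total shortfall of the edge probabilities equals their total excess, which is at most $\varepsilon/m$. The mean of any count summed over the trees is thus too small by at most $\varepsilon$. We apply Fact 4 only to functions with slopes in $[-1,0]$, so each such estimate grows by at most $\varepsilon$. By (2.2), the cost bounds grow by $O(\varepsilon)$. Our final constants leave room for a small fixed $\varepsilon$.

With this convention, a trunk tree has three properties.

- Its expected cost is $2s/b$.
- For $S\subseteq A$, the number of its trunks that meet $S$ is a Bernoulli sum with mean $2w(S)/b$.
- For nonempty $S\subseteq H\setminus\{r\}$, the number $X(S)$ of its edges leaving $S$ is at least 1 and has mean at least 2. One of the Bernoulli terms of $X(S)$ must be identically 1, so $X(S)-1$ is a Bernoulli sum with mean at least 1.

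#### 3.2.1 The basic heuristic

Let $m=\lceil 2b/3\rceil$.

**Step 1:** Sample and buy independent trunk trees $T_1,\dots,T_m$. Let $X_i(S)$ be the count above for $T_i$, and let $Y(S)=\sum_iX_i(S)$.

**Step 2:** For each nonempty $S\subseteq H\setminus\{r\}$ with $Y(S)<b$, choose uniformly at random $b-Y(S)$ of the trees that have $X_i(S)=1$. In each chosen tree, buy a second copy of the trunk that leaves $S$.

**Step 3:** For $S\subseteq A$, let $\nu(S)$ be the number of trunk copies from Step 1 that meet $S$. Apply Proposition 2 with $g(S)=(a-2\nu(S))^+$.

Step 2 is well defined, since at least $2m-Y(S)\ge b-Y(S)$ trees have $X_i(S)=1$. Each tree edge is the only edge of its tree leaving $S$ for at most one set $S\subseteq H\setminus\{r\}$. So Step 2 examines at most $mn$ sets. Define

$$\alpha=\frac{2m}{b},\qquad \tau=\frac{\mathbb E\,(b-m-\Pi_{m-1})^+}{2m-b+1}.$$

If $b\ge3|\mathcal P|$, we replace Steps 1 and 2 by a simpler step, so that the running time stays polynomial. Independently for each trunk, round $4w_P/3$ up or down at random, preserving its mean, and buy that many copies. These copies define $\nu$. In this case set $\alpha=4/3$ and $\tau=0$.

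In both cases, let

$$d=\mathbb E\,(1-2\Pi_{\alpha a/2}/a)^+,\qquad V=\alpha(1+\tau)+2d. \tag{3.1}$$

**Proposition 3.**

The Trunk Sampling heuristic returns a feasible design of expected cost at most $2-(2-V)s+O(\varepsilon)$.

**Proof:**

Consider a cutset that separates high nodes. After Step 2, at least $b$ trunk copies have their ends on opposite sides of it. Under the simpler rounding, the number of such copies is at least $4b/3-|\mathcal P|\ge b$.

Every other cutset with a positive requirement has the form $\delta(S)$ with $S\subseteq A$. A trunk that meets $S$ crosses this cutset at least twice, and Step 3 supplies the remaining $(a-2\nu(S))^+$ edges. So the design is feasible.

The initial purchase has expected cost $\alpha s$. To bound Step 2, fix $T_i$ and one of its edges, and suppose this is the only edge of $T_i$ leaving $S$. If $Y(S)<b$, then at least $2m-b+1$ trees have $X_j(S)=1$. Given all the trees, we therefore duplicate the edge with probability at most $(b-Y(S))^+/(2m-b+1)$. Moreover,

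$$Y(S)=m+\sum_{j\ne i}(X_j(S)-1),$$

and the last sum is a Bernoulli sum with mean at least $m-1$, independent of $T_i$. By Fact 4, the duplication probability given $T_i$ is at most $\tau$. Step 2 thus has expected cost at most $\tau\alpha s$.

For Step 3, let $\psi(\lambda)=\mathbb E(1-2\Pi_\lambda/a)^+$. Its first and second derivatives are the expected first and second differences of the function $k\mapsto(1-2k/a)^+$. So $\psi$ is nonincreasing and convex. Also $\psi(0)=1$ and $\psi(\alpha a/2)=d$.

For each cluster $K$, the count $\nu(K)$ is a Bernoulli sum with mean $\alpha w(K)\ge(1-\xi(K))\,\alpha a/2$. Therefore

$$\mathbb E\,g(K)/a\le\psi\big((1-\xi(K))\,\alpha a/2\big)\le d+(1-d)\,\xi(K).$$

By Proposition 2 and (2.2), Step 3 has expected cost at most $2d+2(1-d)(1-s)$. Adding the three costs gives $2-(2-V)s$. ♦

#### 3.2.2 Special case: $a=2$ and $b\le5$

In these three cases, the value $V$ for the tree-based steps exceeds 2. We replace one trunk tree by a tree that reaches low nodes more reliably. Redefine

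$$p=\frac2b,\qquad\alpha=\frac{2(b-2)}b,\qquad\beta=e^{-\alpha},\qquad\tau=e^{-(b-2)}.$$

**Step 1:** Buy $b-2$ independent trunk trees. Independently, sample an arborescence $F$ rooted at $r$ by Fact 5, giving both directions of each edge $e$ the capacity $x_e/b$. Buy the smallest subtree $T_0$ of $F$ that contains $H$.

**Step 2:** Deleting an edge of $T_0$ divides $H$ into two parts. Duplicate the edge if every trunk tree has exactly one edge between these parts.

**Step 3:** Apply Proposition 2, with $g(S)=2$ if neither $T_0$ nor any purchased trunk meets $S$, and $g(S)=0$ otherwise.

**Proposition 4.**

For $a=2$ and $b\in\{3,4,5\}$, this heuristic returns a feasible design of expected cost at most $2-(2-V)s+O(\varepsilon)$, where now

$$V=\alpha+p(1+\tau)+2(1-p)\beta. \tag{3.13}$$

If $b=3$ and the low nodes need only be connected, then using $g/2$ in Step 3 gives expected cost at most $1.7498+O(\varepsilon)$.

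**Proof:**

The arborescence $F$ contains every high node, contains each low node with probability at least $p$, and has expected cost at most $p$. Write $\mathbb E\,c(T_0)=p\,s_0$, with $s_0\le1$.

After Step 1, a cutset separating high nodes contains at least $b-1$ edges. If it contains exactly $b-1$, then it contains one edge of $T_0$ and divides $H$ as that edge does. Each trunk tree then has exactly one edge between the two parts, so Step 2 adds another edge to the cutset. All leaves of $T_0$ are high nodes, so $T_0$ crosses $\delta(S)$ at least twice whenever it meets a set $S\subseteq A$. Feasibility follows as before.

By Fact 4, each edge of $T_0$ is duplicated with probability at most $\tau$. Steps 1 and 2 therefore have expected cost at most $\alpha s+p(1+\tau)s_0$.

Let $p_K$ be the probability that $T_0$ meets cluster $K$, and let $\eta(K)=(1-p_K/p)^+$. If $F$ meets $K$ and $T_0$ does not, then some arc of $F$ outside $T_0$ enters $K$. This event has probability at least $p\,\eta(K)$. An arc $e$ enters at most one cluster when $t<c_e$, and none afterwards. Since $a=2$, we obtain $p\langle\eta\rangle\le\mathbb E\,c(F)-\mathbb E\,c(T_0)$, and so

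$$\langle\eta\rangle\le1-s_0 .$$

By independence, Fact 4 and the convexity of the exponential function, the probability $M(K)$ that Step 1 misses $K$ satisfies

$$M\le(1-p_K)\,e^{-\alpha(1-\xi)}\le(1-p+p\eta)\big(\beta+(1-\beta)\xi\big).$$

We have $\xi\eta\le\xi$ and $\xi\eta\le\eta$. Also $1-\tau\le2(1-\beta)$ for $b=3,4,5$. Hence

$$2(1-\beta)\,\xi\eta\le(1-\tau)\,\xi+\big[2(1-\beta)-(1-\tau)\big]\eta .$$

Expanding the bound on $M$ gives

$$2M\le2(1-p)\beta+\gamma\,\xi+p(1+\tau)\,\eta,\qquad\text{where }\gamma=2(1-p)(1-\beta)+p(1-\tau).$$

Step 3 has expected cost at most $2\langle M\rangle$. When we add the cost of Steps 1 and 2, the terms in $s_0$ cancel. The total is at most

$$\alpha s+p(1+\tau)+2(1-p)\beta+\gamma(1-s).$$

This expression is affine in $s$. It equals 2 at $s=0$ and $V$ at $s=1$, which proves the first claim.

For the second claim, Step 3 costs at most $\langle M\rangle$, and $M\le(1-p)\beta+(1-p)(1-\beta)\xi+p\eta$. Since $(1-p)(1-\beta)\le\alpha$, the total is at most $\alpha+p(1+\tau)+(1-p)\beta$. For $b=3$ this is less than 1.7498. ♦

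#### 3.2.3 Combining with the Overlay heuristic

Apply Fact 2 to all terminals with requirement $a$, and then to $H$ with requirement $b-a$. The vector $x$ is feasible for the first relaxation. By Theorem 1(b), the vector $\frac{b-a}{b}\sum_Pw_P\chi_P$ is feasible for the second. The combined design is feasible and costs at most

$$\frac{\lceil3a/2\rceil}{a}+\frac{\lceil3(b-a)/2\rceil}{b}\,s .$$

**Theorem 5.**

Consider SND problems with edge duplication and node types $Q=\{0,a,b\}$, where $2\le a<b$. A randomized polynomial-time algorithm finds a feasible design of expected cost at most $1.991\,L$. In particular, the cutset formulation has integrality gap at most 1.991 for these problems.

**Proof:**

Return the cheaper of the Overlay design and the Trunk Sampling design. For the latter, use Section 3.2.2 when $a=2$ and $b\le5$, and Section 3.2.1 otherwise. Appendix A proves the bounds on $V$ in the table below.

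The bound $2-(2-V)s$ decreases with $s$, and the Overlay bound increases with $s$. Their minimum is therefore largest where they are equal.

| Case | $V$ at most | Overlay cost at most | Minimum at most |
|---|---|---|---|
| $a=2$, $b\ne5$ | 1.972 | $3/2+3s/2$ | 1.99084 |
| $a=2$, $b=5$ | 1.9814 | $3/2+s$ | 1.99088 |
| $a\ge3$ | 1.947 | $5/3+3s/2$ | 1.98863 |

A sufficiently small constant $\varepsilon$ gives the result. ♦

### 3.3 MNB problems

We first strengthen the connectivity-halving bound of Balakrishnan et al. for two even critical types.

**Corollary 6.**

For MNB problems with edge duplication and node types $Q=\{0,1,a,b\}$, where $4\le a<b$ and both are even, we can find a design of expected cost at most $2L_{DIV}-0.009\,L_2$.

**Proof:**

Apply Fact 1 to the problem that defines $L_1$, and Theorem 5 to the problem that defines $L_2$. Together the two designs are feasible, and their expected cost is at most $2L_1+1.991L_2$. ♦

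No ratio below 2 relative to $L_{DIV}$ is possible once regular nodes are present. To see this, take a ring of $k$ regular nodes with unit edge costs, and attach the critical nodes to one ring node at zero cost. Then $L_{DIV}\le k/2$, while $Z=k-1$. We therefore turn to the integer optimum.

Scale the costs so that $Z=1$, and fix an optimal design. Its critical nodes lie in one 2-edge-connected component, which we call the *core*. Let $C$ be the cost of the core, and let $B=1-C$ be the cost of the other edges.

The core alone meets all requirements between critical nodes. Any cutset that contains one core edge contains at least two. So the following holds for every $\phi\ge1/2$.

**(∗)** Weighting the core by $\phi$ and the other edges by 1 gives a vector of cost $\phi C+B$. This vector has value at least 1 on every cutset that separates terminals, and at least $\phi q$ on every cutset that separates critical nodes with requirement $q$.

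We need two bounds for Steiner trees on the terminals. The optimal Steiner tree costs at most 1, so the algorithm of Byrka et al. [2013] finds a tree of expected cost at most $1.387$.

For the second bound, let $\mu$ be the cost of a minimum spanning tree on the terminals. By (∗) and Fact 2, $\mu\le1+B$. For any fixed $\varepsilon>0$, the algorithm of Robins and Zelikovsky [2005] finds a tree of cost at most $o+\ell\ln(1+(\mu-o)/\ell)$. Here $o\le\min\{\mu,1+\varepsilon\}$ is the cost of an optimal restricted Steiner tree, and $\ell\le o/2$ is its loss.

This expression increases with $\ell$, so it is at most $o+(o/2)\ln(2\mu/o-1)$. The latter increases with $\mu$, and with $o$ for $o\le\mu$. The tree therefore costs at most

$$(1+\varepsilon)\big(1+\tfrac12\ln(1+2B)\big).$$

**Theorem 7.**

For MNB problems with edge duplication and node-type requirements, a randomized polynomial-time algorithm finds a feasible design of expected cost at most:

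(i) $1.985\,Z$ if $Q=\{0,1,b\}$ with $b\ge2$, and $1.95\,Z$ if in addition $b\ne3$;

(ii) $1.9991\,Z$ if $Q=\{0,1,a,b\}$ with $4\le a<b$ and $\gcd(a,b)>1$.

**Proof:**

In each case we build two designs and return the cheaper. Neither construction needs to know $C$ or $B$.

*Part (i).* The first design is a Steiner tree together with a $(b-1)$-connected design for the critical nodes. By Fact 2, the latter costs at most $\lceil3(b-1)/2\rceil C/b$. This is equal to $C$ for $b=2,3$, and is always at most $3C/2$.

For $b\le3$, the first design therefore costs at most $f(B)+O(\varepsilon)$, where

$$f(B)=2-B+\tfrac12\ln(1+2B)$$

is decreasing. For the second design, raise the regular nodes to type 2. Doubling the vector in (∗) with $\phi=1/2$ shows that the resulting LP value is at most $1+B$.

If $b=2$, Fact 2 gives a design of cost at most $1.5(1+B)$. This is at most 1.95 for $B\le0.3$, and $f(0.3)<1.936$.

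If $b=3$, the second claim of Proposition 4 gives expected cost at most $1.75(1+B)$. This is at most 1.9845 for $B\le0.134$, and $f(0.134)<1.9848$.

If $b\ge4$, let $j=\lfloor b/2\rfloor$. For the second design, apply Fact 1 with the critical type reduced to $b-j$. Then add a $j$-connected design for the critical nodes by Fact 2. By (∗) with $\phi=(b-j)/b$, the cost is at most

$$2B+\frac{2(b-j)+\lceil3j/2\rceil}{b}\,C=2-\frac{\lfloor b/4\rfloor}{b}\,C\le2-\frac C7 .$$

The first design has expected cost at most $1.387+3C/2$. The smaller of the two bounds is always below 1.947.

*Part (ii).* The first design is a Steiner tree together with a design for the critical nodes with types $a-1$ and $b-1$. By Fact 1, its expected cost is at most $1.387+2C$.

For the second design, let $k=\gcd(a,b)$ and $\phi=\lceil k/2\rceil/k$. Then $1/2\le\phi\le2/3$, and $\phi a$ and $\phi b$ are integers. Since $a\ge4$, the integer $(1-\phi)a$ is at least 2.

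Apply Fact 1 to the types $1$, $\phi a$ and $\phi b$. Apply Theorem 5 to the critical nodes with types $(1-\phi)a$ and $(1-\phi)b$. Together these designs are feasible, and their expected cost is at most

$$2(\phi C+B)+1.991(1-\phi)C\le2-0.003\,C .$$

The smaller of the two bounds is always below 1.9991. ♦

## 4. Conclusions

Overlay heuristics pay separately for each connectivity level, and Example 1 shows that this prevents a uniform ratio below 2. Path splitting measures how much of the lower level the routes of the higher level already serve. Combined with random spanning trees, it gives a ratio below 2 for every problem with edge duplication and two nonzero node types. It also gives such a ratio for the three-level MNB problems in Theorem 7(ii).

Several cases remain open. We do not treat three or more critical types, arbitrary pairwise requirements, or problems without edge duplication. With regular nodes and two critical types, we do not cover $a\le3$ or coprime $a$ and $b$. Each additional level adds its own completion cost, and our margins are too small to absorb it. A way to share the completion step among levels would be a natural next step.

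## APPENDIX A
### Bounds on $V$

**The term $d$.** For fixed $\alpha$, the quantity $d$ in (3.1) does not increase with $a$. To see this, let $0<t'\le t$, and obtain $\Pi_{\alpha t'}$ by keeping each point counted by $\Pi_{\alpha t}$ with probability $t'/t$. The conditional mean of $\Pi_{\alpha t'}/t'$ is then $\Pi_{\alpha t}/t$, and Jensen's inequality applies. Evaluating $d$ at $a=2$ and at $a=3$ gives

$$d\le e^{-\alpha}\quad(a\ge2),\qquad\qquad d\le e^{-3\alpha/2}(1+\alpha/2)\quad(a\ge3).$$

**Independent rounding.** Here $V\le4/3+2e^{-4/3}<1.861$ for every $a\ge2$.

**Trunk trees with $b\ge6$.** For $b=6,7,8$ we evaluate $\tau$ directly. For $b\ge9$, write $b=3j+i$ with $j\ge3$ and $i\in\{0,1,2\}$, so that $m=2j+i$. For integers $k$ we have $(j-k)^+\le2^{j-1-k}$. Also $\mathbb E\,2^{-\Pi_\lambda}=e^{-\lambda/2}$. Hence

$$\tau\le\frac{2^{j-1}e^{-(2j+i-1)/2}}{j+i+1}.$$

This bound and $\alpha=(4j+2i)/(3j+i)$ are both nonincreasing in $j$. The function $\alpha(1+\tau)+2e^{-\alpha}$ is increasing in $\tau$, and in $\alpha$ for $\alpha\ge4/3$. So it suffices to check $j=3$.

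| $b$ | $\alpha$ at most | $\tau$ at most | $\alpha(1+\tau)+2e^{-\alpha}$ at most |
|---|---|---|---|
| 6 | $4/3$ | $5e^{-3}/3$ | 1.972 |
| 7 | $10/7$ | $6e^{-4}/4$ | 1.948 |
| 8 | $3/2$ | $7e^{-5}/5$ | 1.961 |
| $9,12,\dots$ | $4/3$ | $e^{-5/2}$ | 1.970 |
| $10,13,\dots$ | $7/5$ | $4e^{-3}/5$ | 1.949 |
| $11,14,\dots$ | $16/11$ | $4e^{-7/2}/6$ | 1.951 |

Thus $V\le1.972$. In all these cases $4/3\le\alpha\le3/2$. For $a\ge3$, the second bound on $d$ therefore lowers the estimate by at least $2e^{-3/2}(1-\tfrac53e^{-2/3})>0.064$, which gives $V<1.947$.

**Trunk trees with $a\ge3$ and $b\le5$.** For $b=4$, we have $\alpha=3/2$ and $\tau=e^{-2}/3$, so $V<1.937$. For $b=5$, we have $\alpha=8/5$ and $\tau=e^{-3}/4$, so $V<1.947$.

**The special case $a=2$ and $b\le5$.** The value $V$ of Proposition 4 is below 1.921, 1.936 and 1.9814 for $b=3$, 4 and 5, respectively.
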